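# Policy graph size in the continuous space: A sensor-capacity approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generalized policy graph uses finitely many nodes to control a partially observable Markov decision process (POMDP) with continuous states and observations. We determine how many nodes are needed for a given sensor, in the worst case over dynamics and rewards. A finite bound exists at every accuracy if and only if the observation densities are uniformly integrable. For every sensor whose densities are not totally bounded in $L_1$, the number of nodes required for $\epsilon$-optimality is $\exp(\epsilon^{-k^*+o(1)})$. The exponent $k^*\ge2$ is given explicitly by the discount factor $\gamma$ and the Rényi capacities of the sensor. A sampling algorithm attains this size with no assumption on dimension, smoothness, or filter stability. For a $d$-dimensional Gaussian sensor with signal-to-noise ratio $\beta$, the logarithm of the size is $\min\{d,\epsilon^{-k^*}\}\,\epsilon^{o(1)}$, where $k^*=\max\{2,\,1+\beta/(2\ln(1/\gamma))\}$.

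**Keywords**

Continuous POMDPs, finite-state controllers, Rényi capacity

## 1. Introduction

A robot acting under uncertainty must remember something of what it has sensed. In a discounted POMDP with finitely many observations, the required memory is easy to bound. A policy tree of depth $O(\ln(1/\epsilon))$ is $\epsilon$-optimal, and its size is polynomial in $1/\epsilon$. With continuous observations, this tree has infinitely many branches. Bai, Hsu and Lee (2014) therefore proposed the *generalized policy graph* (GPG), a finite controller whose nodes route observations through classifiers. Their aim was to escape the cost of discretizing high-dimensional spaces.

How large must such a graph be? Their analysis leaves this open. Its final bound, their Theorem 5.3, contains the $L_1$ covering radius of a finite set of beliefs. When the state space is a region of $\mathbb R^n$, this radius is always 2, because a sufficiently concentrated belief is almost disjoint from any finitely many others. They also point to an unresolved trade-off: noise simplifies the observation functions, but it lengthens the planning horizon.

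We fix a sensor and ask how many nodes suffice for every POMDP that uses it. We obtain three answers.

- The number is finite at every accuracy exactly when the sensor is uniformly integrable (Theorem 5.2).
- For every non-compact sensor, the number is $\exp(\epsilon^{-k^*+o(1)})$, with an explicit exponent $k^*$ (Theorem 5.3). Examples include all densities below a given bound, and Gaussian sensors of unrestricted dimension.
- For Gaussian sensors, we determine the joint dependence on dimension, accuracy, noise, and horizon. Even a scalar Gaussian sensor requires superpolynomially many nodes (Theorem 6.1).

The lower bound has a simple cause. One continuous observation can contain many bits, each of which may later matter, even though it carries little information about the state. Later observations indicate which bit matters, and until then the controller must keep a constant fraction of them. The exponent $k^*$ measures how many bits the sensor can address before discounting makes the answer worthless.

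## 2. Related work

Hoey and Poupart (2005) group continuous observations by the plan that they select. Bai et al. (2014) extend this idea to continuous states, and we use their form of classifier. Hsu et al. (2007) relate planning complexity to covering numbers of reachable beliefs. Finite models and finite windows are near-optimal under continuity or filter-stability conditions (Saldi et al., 2017; Kara and Yüksel, 2022; Kara et al., 2024). Kutay et al. (2026) give instance-dependent memory bounds for finite models. To our knowledge, no matching upper and lower bounds on controller size were known for continuous sensors.

Particle approximations give guarantees that do not depend directly on dimension. Lim et al. (2023) assume bounded importance weights along whole trajectories. Tan and Xu (2026) assume mixing and two-sided density bounds. Neither work determines the memory that a controller needs. Our algorithm combines reusable trajectory trees (Kearns et al., 1999), $\alpha$-vectors over shared scenarios (Garg et al., 2019), and point-based backup (Pineau et al., 2003).

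Our lower bounds adapt two problems from one-way communication complexity, indexing (Kremer et al., 1999) and gap-Hamming distance (Indyk and Woodruff, 2003). The difficulty is to realize them inside an arbitrary prescribed sensor with no loss in the exponent. For this we use coding above capacity (Arimoto, 1973; Dueck and Körner, 1979), multiplicative systems (Azuma, 1967), and subsequence splitting (Kadec and Pełczyński, 1962).

## 3. POMDPs with a given sensor

### 3.1. The model

The state space $S$ and observation space $O$ are standard Borel spaces. The action set $A$ is finite, with $|A|\ge2$. The initial state is drawn from a belief $b_0$. Action $a$ in state $s$ earns a reward $R(s,a)\in[0,1]$ and leads to a state $s'\sim T(\cdot|s,a)$. The robot then receives an observation with jointly measurable density $p(o|s',a)$, relative to a $\sigma$-finite measure $\mathrm do$.

A policy $\pi$ chooses each action as a measurable function of the past observations. For $0<\gamma<1$, its normalized value is

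$$V_\pi=(1-\gamma)\,\mathrm E\sum_{t\ge0}\gamma^tR(s_t,a_t)\in[0,1],$$

and $V^*=\sup_\pi V_\pi$.

### 3.2. Sensors

A *sensor* is a set $\mathcal Z$ of probability densities on $O$. A POMDP *uses* $\mathcal Z$ if $p(\cdot|s,a)\in\mathcal Z$ for all $s$ and $a$. We call the sensor *compact* if it is totally bounded in $L_1$. It is *uniformly integrable* if there is an everywhere positive probability density $q$ with

$$\sup_{z\in\mathcal Z}\int(z-Bq)_+\,\mathrm do\to0\quad\text{as }B\to\infty.$$

For $1<k\le\infty$, write $k'=k/(k-1)$, with $\infty'=1$. The *gain* $\Lambda_k\in[1,\infty]$ is the least constant such that

$$\int\big\|(w_1z_1(o),\dots,w_nz_n(o))\big\|_{k'}\,\mathrm do\le\Lambda_k\|w\|_{k'}\tag{1}$$

for all $n$, all $w\in\mathbb R^n$, and all $z_1,\dots,z_n\in\mathcal Z$. It measures how much one observation can concentrate a vector of particle weights. We have $\Lambda_\infty=1$. For finite $k$, the quantity $k\ln\Lambda_k$ is the Rényi capacity of order $k'$ (see Nakiboğlu, 2019). By Jensen's inequality, every positive probability density $q$ satisfies

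$$\Lambda_k\le\sup_{z\in\mathcal Z}\|z/q\|_{L_{k'}(q)}.\tag{2}$$

The *critical exponent* is

$$k^*=\inf\{k\in[2,\infty]:\gamma\Lambda_k<1\}.$$

### 3.3. Policies

A GPG $G$ is a finite set of nodes, one of which is the start node. A node $v=(a,\kappa)$ consists of an action and a measurable classifier $\kappa:O\to G$. At $v$, the robot takes action $a$, observes $o$, and moves to $\kappa(o)$.

Fix $\mathcal Z$, $A$, and $\gamma$. Let $\operatorname{size}(\epsilon)$ be the least $m$ such that every POMDP using $\mathcal Z$ has a GPG with at most $m$ nodes and value at least $V^*-\epsilon$. If there is no such $m$, set $\operatorname{size}(\epsilon)=\infty$. Asymptotic statements refer to $\epsilon\to0$.

## 4. Algorithm

### 4.1. Overview

The algorithm samples $N$ scenarios once and reuses them in every backup. Scenario $i$ assigns a state $s_i(u)$ to each finite action string $u$, by drawing $s_i(\emptyset)\sim b_0$ and $s_i(ua)\sim T(\cdot|s_i(u),a)$. The scenarios are independent, and only strings of length at most $H$ are actually simulated.

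After the actions $u$, a belief over the scenarios is a probability vector in $\mathbb R^N$. We back up at every point of the grid $\Gamma$ of probability vectors whose entries are multiples of $1/\lceil N/\eta\rceil$. Every probability vector is within $\ell_1$ distance $\eta$ of $\Gamma$. Neither $S$ nor $O$ is discretized.

### 4.2. Backup and classifier construction

Let $R_{u,a}$ and $p_{ua}(o)$ be the vectors with entries $(1-\gamma)R(s_i(u),a)$ and $p(o|s_i(ua),a)$. Write $\odot$ for the entrywise product. Each string $u$ has a set $G_u$ of nodes, and each node $v$ has an estimated $\alpha$-vector $\hat\alpha_v\in[0,1]^N$.

**Algorithm 1.** BUILD-GPG$(N,H,\eta,K)$

1. Sample $N$ scenarios.
2. For $u\in A^H$, set $G_u=\{v_\bot\}$, where $v_\bot$ repeats a fixed action and $\hat\alpha_{v_\bot}=0$.
3. For $t=H-1,\dots,0$, each $u\in A^t$, and each $a\in A$:
   - For each $i$, draw fresh observations $o_{i1},\dots,o_{iK}$ from $p(\cdot|s_i(ua),a)$.
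   - For each $w\in\Gamma$, add to $G_u$ a node $v=(a,\kappa)$ with
$$\kappa(o)=\arg\max_{v'\in G_{ua}}\big(w\odot p_{ua}(o)\big)\cdot\hat\alpha_{v'},\qquad \hat\alpha_v(i)=R_{u,a}(i)+\frac\gamma K\sum_{j=1}^K\hat\alpha_{\kappa(o_{ij})}(i).$$
4. Return $\bigcup_uG_u$, starting at the node of $G_\emptyset$ that maximizes $\sum_i\hat\alpha_v(i)$.

Ties are broken in a fixed order.

## 5. Analysis

The analysis has four steps.

1. If $\gamma\Lambda_k<1$, then $O(\epsilon^{-k})$ scenarios control the values of all policies at once. This bounds the size of the graph.
2. Truncation extends finiteness to uniformly integrable sensors. A task with two observations rules out all other sensors.
3. A uniformly integrable, non-compact sensor can place arbitrarily many incompressible bits in one observation.
4. Later observations can make $\epsilon^{-k^*+o(1)}$ of those bits relevant at accuracy $\epsilon$.

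All proofs are in the appendix.

**Theorem 5.1.** *Let $2\le k<\infty$, $\gamma\Lambda_k<1$, and $0<\epsilon<1$. Set*

$$N=\left\lceil\left(\frac{8\sqrt{2\ln|A|}}{(1-\gamma\Lambda_k)\epsilon}\right)^{k}\right\rceil,\qquad H=\left\lceil\frac{\ln(4/\epsilon)}{\ln(1/\gamma)}\right\rceil,\qquad\eta=\frac{(1-\gamma)\epsilon}{12},$$

*and let $\bar m=2|A|^H(4/\eta)^N$ and $K=\lceil\ln(8N\bar m/\epsilon)/(2\eta^2)\rceil$. For every POMDP using $\mathcal Z$, Algorithm 1 returns a GPG with at most $\bar m$ nodes and expected value at least $V^*-\epsilon$. In particular,*

$$\ln\operatorname{size}(\epsilon)=O\big(\epsilon^{-k}\ln(1/\epsilon)\big).$$

The algorithm makes $O(|A|^HNK)$ simulator calls, which is polynomial in $1/\epsilon$. Its operation count is polynomial in $\bar m$. No covering number of beliefs or of observation functions appears.

The next theorem identifies the sensors for which any such uniform bound is possible.

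**Theorem 5.2.** *We have $\operatorname{size}(\epsilon)<\infty$ for every $\epsilon>0$ if and only if $\mathcal Z$ is uniformly integrable.*

Our main result is that the exponent in Theorem 5.1 cannot be improved for any non-compact sensor.

**Theorem 5.3.** *For every non-compact sensor and every $\gamma\in(0,1)$,*

$$\lim_{\epsilon\to0}\frac{\ln\ln\operatorname{size}(\epsilon)}{\ln(1/\epsilon)}=k^*.$$

The lower bound concerns representation alone. It holds when the model is known, computation is unlimited, and the classifiers are arbitrary. The proof also applies to randomized and time-varying controllers. The hard POMDPs have finitely many states, and their actions do not affect the state.

## 6. Examples

To compute gains, we pair (2) with the following observation. Suppose that $z_1/q,z_2/q,\dots$ are independent, identically distributed, and nonconstant under $q$, with $z_i\in\mathcal Z$. Then $\mathcal Z$ is non-compact. Equal weights in (1), the law of large numbers, and Fatou's lemma give

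$$\Lambda_k\ge\|z_1/q\|_{L_{k'}(q)}.\tag{3}$$

### 6.1. Bounded densities

Let $\mathcal Z$ contain all densities on a unit cube that are bounded by $P>1$. This is the setting of Bai et al. (2014) without their covering condition. Apply (3) to the densities $P\mathbf 1_{E_i}$, where the $E_i$ are independent sets of measure $1/P$. Together with (2), this gives $\Lambda_k=P^{1/k}$, so

$$k^*=\max\left\{2,\ \frac{\ln P}{\ln(1/\gamma)}\right\}.$$

For integer $P$, a noiseless sensor with $P$ symbols has the same gains, but a policy tree with $O(\epsilon^{-\ln P/\ln(1/\gamma)})$ nodes suffices for it. When $P\ge\gamma^{-2}$, this is the order of the *logarithm* of the size in the continuous case, up to a factor $\epsilon^{o(1)}$.

### 6.2. Gaussian sensors

Let $\mathcal Z_d=\{\mathcal N(x,I_d):\|x\|_2^2\le\beta\}$, where $\beta>0$. The mean may be any measurable function of the state and action.

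**Theorem 6.1.** *Let $k^*=\max\{2,\,1+\beta/(2\ln(1/\gamma))\}$. For the sensor $\mathcal Z_d$,*

$$\ln\operatorname{size}(\epsilon)=\min\{d,\epsilon^{-k^*}\}\,\epsilon^{o(1)},$$

*where the $o(1)$ term is uniform in $d$. For each fixed $d\ge1$, we have $\ln\operatorname{size}(\epsilon)=\Theta(\ln^2(1/\epsilon))$.*

Thus the worst-case graph grows exponentially with the sensor's dimension until $d$ reaches about $\epsilon^{-k^*}$, and then the growth saturates.

### 6.3. Noise and horizon

The exponent in Theorem 6.1 depends only on the product of the signal-to-noise ratio $\beta$ and the effective horizon $1/\ln(1/\gamma)$. This makes the trade-off described by Bai et al. (2014) precise. At a fixed horizon, added noise lowers the exponent until the product falls to 2, and further noise leaves it unchanged. Doubling both the noise variance and the horizon has no effect on it.

## 7. Conclusion

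Finite policy graphs approximate continuous POMDPs, with size independent of the dynamics and rewards, exactly when the sensor is uniformly integrable. For every non-compact sensor, Rényi capacity and discounting determine the memory exponent, and classifiers of the form proposed by Bai et al. (2014) attain it.

These are worst-case results, and individual tasks may admit much smaller graphs. We have not determined the subpolynomial factors in Theorem 5.3 or the exact rate for a general compact sensor.

## Appendix: Proofs of theorems

We use two standard estimates. If $\mathrm Ee^{tX_j}\le Ce^{t^2\nu/2}$ for all $t>0$ and $j\le m$, then

$$\mathrm E\max_jX_j\le\sqrt{2\nu\ln(Cm)}.\tag{4}$$

If $\sigma$ is a vector of independent uniform signs, then

$$\max\{\|x\|_\infty,\ \|x\|_2/\sqrt3\}\le\mathrm E|\sigma\cdot x|\le\|x\|_2.\tag{5}$$

We also need the equality of Rényi capacity and Rényi radius (Nakiboğlu, 2019, Theorem 1). At order 2, it reads as follows.

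**Theorem A.1.** *For every sensor, $\Lambda_2=\inf_q\sup_{z\in\mathcal Z}\|z/q\|_{L_2(q)}$, where $q$ ranges over positive probability densities.*

The cited infimum is over all probability measures. It is unchanged by the restriction, since we may remove a singular part and mix in a small amount of a positive density.

Our first lemma shows that $k^*$ is a sharp threshold.

**Lemma A.2.** *If $k>k^*$, then $\gamma\Lambda_k<1$. If $2\le k<k^*$, then $\gamma\Lambda_k>1$.*

*Proof.* By (1), $\Lambda_k$ is the supremum of $\int\|z(o)\|_{L_{k'}(\lambda)}\mathrm do$ over finitely supported distributions $\lambda$ of $z\in\mathcal Z$. Let $k_0<k_1<\infty$ and $\theta=k_0/k_1$. Hölder's inequality gives

$$\|z(o)\|_{L_{k_1'}(\lambda)}\le\|z(o)\|_{L_1(\lambda)}^{1-\theta}\,\|z(o)\|_{L_{k_0'}(\lambda)}^{\theta}.$$

A second application, to the integral over $o$, gives $\Lambda_{k_1}\le\Lambda_{k_0}^\theta$. Thus $\gamma\Lambda_{k_0}\le1$ implies $\gamma\Lambda_{k_1}<1$, and both claims follow. □

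### The upper bound

Let $\alpha_{u,\pi}(i)\in[0,1]$ be the value of starting $\pi$ at string $u$ in scenario $i$. Here the states follow the scenario, while the observations remain random. Put

$$\hat V_\pi=\frac1N\sum_i\alpha_{\emptyset,\pi}(i),\qquad U_u(x)=\sup_\pi x\cdot\alpha_{u,\pi}\quad(x\in\mathbb R^N).$$

Since $O$ is standard Borel, a countable set of policies approximates every policy in measure on each $O^t$. By dominated convergence, our suprema can be restricted to this set, so they are measurable.

Separating the first action of a policy gives

$$U_u(x)\le\max_aQ_{u,a}(x),\qquad Q_{u,a}(x)=x\cdot R_{u,a}+\gamma\int U_{ua}\big(x\odot p_{ua}(o)\big)\,\mathrm do.\tag{6}$$

Both $U_u$ and $Q_{u,a}$ are 1-Lipschitz in $\ell_1$.

**Lemma A.3.** *If $2\le k<\infty$ and $\gamma\Lambda_k<1$, then*

$$\mathrm E\sup_\pi(\hat V_\pi-V_\pi)\le\frac{2\sqrt{2\ln|A|}}{1-\gamma\Lambda_k}\,N^{-1/k}.$$

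*Proof.* Along each fixed action string, a scenario follows the true Markov chain. Hence $\hat V_\pi$ is an average of independent terms with mean $V_\pi$. By symmetrization, the left side is at most $2\,\mathrm E\,U_\emptyset(\sigma/N)$.

Fix the scenarios. Let $\rho$ be the least constant such that $\mathrm E_\sigma U_u(\sigma\odot w)\le\rho\|w\|_{k'}$ for all $u$ and $w$. It is at most $N^{1/k}$.

Changing $\sigma_i$ changes $Q_{u,a}(\sigma\odot w)$ by at most $2|w_i|$. By the bounded differences inequality, these variables, once centered, satisfy the hypothesis of (4) with $C=1$ and $\nu=\|w\|_2^2$. The reward term has mean zero. So (6), (1), and $k'\le2$ give

$$\begin{aligned}\mathrm E_\sigma U_u(\sigma\odot w)&\le\sqrt{2\ln|A|}\,\|w\|_2+\gamma\rho\max_a\int\|w\odot p_{ua}(o)\|_{k'}\,\mathrm do\\&\le\big(\sqrt{2\ln|A|}+\gamma\Lambda_k\rho\big)\|w\|_{k'}.\end{aligned}$$

Therefore $\rho\le\sqrt{2\ln|A|}/(1-\gamma\Lambda_k)$. The uniform probability vector has $k'$-norm $N^{-1/k}$. □

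*Proof (Theorem 5.1).* We have

$$|\Gamma|\le\binom{\lceil N/\eta\rceil+N}{N}\le\big(e(2+1/\eta)\big)^N\le(4/\eta)^N.$$

The graph thus has at most $1+|\Gamma|\sum_{t=1}^H|A|^t\le\bar m$ nodes.

The observations drawn at a level are fresh, given the scenarios and the deeper levels. By Hoeffding's inequality, with probability at least $1-2N\bar me^{-2K\eta^2}\ge1-\epsilon/4$, every sample average in step 3 is within $\eta$ of its conditional mean. Assume this event. Backward induction shows that the true value of any node $v$ in scenario $i$ is at least $\hat\alpha_v(i)-\eta/(1-\gamma)$.

Put $\hat U_u(x)=\max_{v\in G_u}x\cdot\hat\alpha_v$. Let $e_t$ be the supremum of $U_u(x)-\hat U_u(x)$ over $u\in A^t$ and probability vectors $x$. Then $e_H\le1$. For $w\in\Gamma$, the classifier attains $\hat U_{ua}(w\odot p_{ua}(o))$ at every $o$. So (6) and positive homogeneity give

$$U_u(w)\le\hat U_u(w)+\gamma\eta+\gamma e_{t+1}.$$

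Rounding a probability vector to $\Gamma$ changes its inner product with any vector in $[0,1]^N$ by at most $\eta/2$. Hence $e_t\le\gamma e_{t+1}+2\eta$, and $e_0\le\gamma^H+2\eta/(1-\gamma)$.

On the assumed event, the returned policy $\hat\pi$ therefore satisfies

$$\hat V_{\hat\pi}\ge\sup_\pi\hat V_\pi-\gamma^H-\frac{3\eta}{1-\gamma}\ge\sup_\pi\hat V_\pi-\frac\epsilon2.$$

Finally, $\mathrm E\sup_\pi\hat V_\pi\ge V^*$. The failure event costs at most $\epsilon/4$ in expectation. By Lemma A.3, passing from $\hat V_{\hat\pi}$ to $V_{\hat\pi}$ costs at most another $\epsilon/4$. □

### Guessing tasks and finiteness

All our lower bounds use one kind of task. Nature draws a finitely supported tuple $(\zeta,z^{(1)},\dots,z^{(h)})\in\{\pm1\}\times\mathcal Z^h$. The robot receives conditionally independent observations $o_t\sim z^{(t)}$ and then guesses $\zeta$. Split the observations into a prefix $x$ and a suffix $y$, and put

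$$F(x,y)=\mathrm E\Big[\zeta\prod_tz^{(t)}(o_t)\Big].$$

For a measurable, finite-valued map $M$ of the prefix, define

$$\|f\|_M=\sum_v\Big|\int_{M=v}f\Big|,\qquad\operatorname{gap}_M(f)=\|f\|_1-\|f\|_M.$$

The gap is nonnegative and absolutely homogeneous. The triangle inequality gives

$$\operatorname{gap}_M(f+g)\ge\operatorname{gap}_M(f)-2\|g\|_1.\tag{7}$$

**Lemma A.4.** *Suppose that $\frac{1-\gamma}2\gamma^h\int\operatorname{gap}_M(F(\cdot,y))\,\mathrm dy>\epsilon$ for every $M$ with at most $m$ values. Then $\operatorname{size}(\epsilon)>m$.*

*Proof.* Let the state consist of the tuple and a clock that stops at $h+1$. Label each action with a guess, using both signs. The reward is 1 for a correct guess at time $h$, and 0 otherwise. Later observations have a fixed density in $\mathcal Z$.

A policy with guess $\hat\zeta$ has value $\frac{1-\gamma}2\gamma^h(1+\mathrm E[\zeta\hat\zeta])$. Guessing the sign of $F$ gives $\mathrm E[\zeta\hat\zeta]=\|F\|_1$. For a GPG, let $M(x)$ be the node reached after the prefix. Its guess is a function of $(M(x),y)$, so $\mathrm E[\zeta\hat\zeta]\le\int\|F(\cdot,y)\|_M\,\mathrm dy$. □

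*Proof (Theorem 5.2).* Suppose that $\mathcal Z$ is uniformly integrable. Choose $B$ so that $c_z=\int(z-Bq)_+\le(1-\gamma)\epsilon/4$ for all $z$. Replace each $z$ by $\min(z,Bq)+c_zq$, which is within total variation distance $c_z$ of $z$. By coupling, the value of every policy changes by at most $\epsilon/4$. By (2), the new sensor has $\Lambda_k\le(B+1)^{1/k}$, which is less than $1/\gamma$ for large $k$. Apply Theorem 5.1 to it with accuracy $\epsilon/2$.

Conversely, suppose that $\mathcal Z$ is not uniformly integrable, and fix a positive density $q$. For some $\delta>0$, there are sets of arbitrarily small $q$-measure to which some member of $\mathcal Z$ gives mass at least $2\delta$. Given $n$, choose such sets $C_i$ and densities $z_i$ successively, with $\int_{C_j}z_i\le\delta/n$ for $i<j\le n$. The sets $C_i\setminus\bigcup_{j>i}C_j$ are disjoint, so $\int\max_iz_i\ge\delta n$.

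For a sign matrix $\sigma$, let nature draw $i,j$ uniformly, emit from $z_i$ and then $z_j$, and set $\zeta=\sigma_{ij}$. Then $F(x,y)=n^{-2}\sum_{i,j}\sigma_{ij}z_i(x)z_j(y)$. For random $\sigma$, (5) gives $\mathrm E_\sigma\|F\|_1\ge\delta^2$. For every $M$ with at most $m$ values, bounding each cell separately gives

$$\int\|F(\cdot,y)\|_M\,\mathrm dy\le\frac m{n^2}\max_{u,v\in\{\pm1\}^n}u^{\top}\sigma v.$$

By (4), the right side has mean at most $2m/\sqrt n$. So for every $m$, some $n$ and $\sigma$ make the integrated gap exceed $\delta^2/2$ for all such $M$. Lemma A.4 gives $\operatorname{size}((1-\gamma)\gamma^2\delta^2/4)=\infty$. □

### The exact exponent

The next two lemmas find incompressible bits in a single observation. Expectations in them are under $q$, so that $\|\phi q\|_M=\mathrm E|\mathrm E(\phi|M)|$.

**Lemma A.5.** *Let $\phi_j\to0$ weakly in $L_2(q)$, with $|\phi_j|\le B$. For each $n$, one can select $n$ terms such that every $M$ with at most $m$ values satisfies*

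$$\sum_{i=1}^n\mathrm E|\mathrm E(\phi_i|M)|\le B\sqrt{2n\ln(2m)}.$$

*Proof.* We may take $B=1$. Weak convergence lets us select the terms successively so that $|\mathrm E\prod_{i\in I}\phi_i|\le2^{-n}$ for every nonempty $I\subseteq\{1,\dots,n\}$. For $|x|\le1$, convexity gives $e^{tx}\le(1+x\tanh t)\cosh t$. Expanding the product shows that, for any fixed signs $\varsigma_i$,

$$\mathrm E\exp\Big(t\sum_i\varsigma_i\phi_i\Big)\le2\cosh^nt\le2e^{nt^2/2}.$$

Let $\varsigma_i(v)$ be the sign of $\mathrm E(\phi_i|M=v)$. The sum in the lemma equals $\mathrm E\sum_i\varsigma_i(M)\phi_i$, which is at most $\mathrm E\max_v\sum_i\varsigma_i(v)\phi_i$. Apply (4). □

**Lemma A.6.** *Let $\mathcal Z$ be uniformly integrable and non-compact. There are $\delta\in(0,1)$ and $c>0$ with the following property. For each $r$, there are $r$ pairs $z_i^\pm\in\mathcal Z$ such that $\Delta_i=(z_i^+-z_i^-)/2$ satisfy*

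$$\frac1r\sum_{i=1}^r\operatorname{gap}_M(\Delta_i)\ge\delta$$

*whenever $M$ has at most $m$ values and $\ln(2m)\le cr$.*

*Proof.* For some $\delta>0$, there is a sequence $z_j\in\mathcal Z$ with pairwise $L_1$ distances at least $4\delta$. Put $f_j=z_j/q$, and choose $B$ with $\mathrm E(f_j-B)_+\le\delta/2$ for all $j$. Pass to a subsequence along which $\min(f_j,B)$ converges weakly in $L_2(q)$. Set

$$z_j^+=z_{2j},\qquad z_j^-=z_{2j+1},\qquad\phi_j=\tfrac12\big(\min(f_{2j},B)-\min(f_{2j+1},B)\big).\tag{8}$$

Then $\phi_j\to0$ weakly, $\|\Delta_j\|_1\ge2\delta$, and $\|\Delta_j-\phi_jq\|_1\le\delta/2$. Select $r$ terms by Lemma A.5. Their average $\|\Delta_i\|_M$ is at most $\delta/2+B\sqrt{2\ln(2m)/r}$. This is at most $\delta$ when $c=\delta^2/(8B^2)$. □

The following lemma uses the sensor to transmit an address. It is a form of coding above capacity (Dueck and Körner, 1979), and we give a direct proof. A *codeword* is a product density on $O^h$ with factors in $\mathcal Z$.

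**Lemma A.7.** *Let $2\le k<\infty$ and $\gamma\Lambda_k>1$. There is an integer $n_0\ge2$ such that, for each positive power $n$ of $n_0$, there are a length $h$, codewords $W_1,\dots,W_n$, and disjoint sets $Y_1,\dots,Y_n\subseteq O^h$ with*

$$\gamma^h\int_{Y_i}W_i\ge n^{-1/k}\quad\text{for all }i.$$

*The factors lie in a finite subset of $\mathcal Z$ that does not depend on $n$.*

*Proof.* Choose a finitely supported distribution $\lambda$ on $\mathcal Z$ with $\int\|z(o)\|_{L_{k'}(\lambda)}\mathrm do>1/\gamma$. Let $\lambda_{\min}$ be its least positive mass. Replace each $z$ in its support by a simple function $\tilde z$, with $0\le\tilde z\le z$, close enough that

$$\Phi=\int\|\tilde z(o)\|_{L_{k'}(\lambda)}\,\mathrm do>1/\gamma.$$

Draw codewords $W_1,W_2,\dots$ with independent factors from $\lambda$. Let $\tilde W_i\le W_i$ be the corresponding products of simple functions. Put $g(y)=(\mathrm E\tilde W_1(y)^{k'})^{1/k'}$, so that $\int g=\Phi^h$.

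For each $y$, the variable $\tilde W_1(y)$ takes at most $(h+1)^C$ values, where $C$ counts the values of the simple functions. So some value $x$, of probability $\theta\ge\lambda_{\min}^h$, satisfies $x\theta^{1/k'}\ge g(y)/(h+1)^C$. For the power of two $n\in[1/\theta,2/\theta)$,

$$n^{-1/k'}\,\mathrm E\max_{i\le n}W_i(y)\ge\frac{\theta^{1/k'}}2\cdot\frac x2\ge\frac{g(y)}{4(h+1)^C}.$$

Only $O(h)$ powers of two occur as $y$ varies. Sum over them and integrate over $y$. Since $\gamma\Phi>1$, for large $h$ some $n$ and some realization of the codewords satisfy

$$\int\max_{i\le n}W_i\ge k'\gamma^{-h}n^{1/k'}\ge\gamma^{-h}\sum_{i=1}^ni^{-1/k}.$$

Partition $O^h$ into sets $Y_i$ on which $W_i$ is largest, and order the codewords by decreasing $\int_{Y_i}W_i$. Some index $n_0$ has $\int_{Y_{n_0}}W_{n_0}\ge\gamma^{-h}n_0^{-1/k}$. It is at least 2, because $\gamma^{-h}>1$. Keep the first $n_0$ codewords. Concatenating them, and taking products of their sets $Y_i$, gives every power of $n_0$. □

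*Proof (Theorem 5.3).* Theorem 5.1 and Lemma A.2 show that the upper limit is at most $k^*$. If $\mathcal Z$ is not uniformly integrable, the size is infinite for small $\epsilon$, and the result follows. Assume therefore that it is uniformly integrable.

*Case 1: $k^*>2$.* Fix $2\le k_0<k^*<k_1$, taking $k_1=\infty$ if $k^*=\infty$. Then $\gamma\Lambda_{k_0}>1>\gamma\Lambda_{k_1}$. Take $\delta,c$ from Lemma A.6, and a code of size $n$ from Lemma A.7 with exponent $k_0$. Let $r$ be any positive integer with

$$r^{1/k_1'}\le\tfrac14\gamma\delta\,n^{1/k_0'}.\tag{9}$$

Note that $r\le n$.

The code may rarely decode correctly, so the other codewords could mask the intended one. We reduce this interference by keeping a uniformly random set $J$ of $r$ codewords. Given $j\in J$, any other index belongs to $J$ with probability at most $r/n$. Jensen's inequality and $h$ applications of (1) give

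$$\begin{aligned}\mathrm E_J\,\frac1r\sum_{j\in J}\int_{Y_j}\big\|(W_i(y))_{i\in J\setminus\{j\}}\big\|_{k_1'}\mathrm dy&\le\frac1n\Big(\frac rn\Big)^{1/k_1'}\int\big\|(W_i(y))_{i\le n}\big\|_{k_1'}\mathrm dy\\&\le\frac{\Lambda_{k_1}^h\,r^{1/k_1'}}n.\end{aligned}$$

Fix a set $J$ that meets this bound, and attach to its elements the $r$ pairs of Lemma A.6. We have $|\Delta_i|\le(z_i^++z_i^-)/2$ and $k_1'\le2$. Thus (5) and (1) give $\mathrm E_\sigma\|\sum_i\sigma_iw_i\Delta_i\|_1\le\Lambda_{k_1}\|w\|_{k_1'}$ for every $w$. We can therefore fix signs with

$$\frac1r\sum_{j\in J}\int_{Y_j}\Big\|\sum_{i\in J\setminus\{j\}}\sigma_iW_i(y)\Delta_i\Big\|_1\mathrm dy\le\frac{\Lambda_{k_1}^{h+1}\,r^{1/k_1'}}n.\tag{10}$$

Now let nature draw $j\in J$ and $\zeta$ uniformly. The prefix is one observation from $z_j^{\sigma_j\zeta}$, and the suffix has density $W_j$. Then

$$F(x,y)=\frac1r\sum_{j\in J}\sigma_j\Delta_j(x)W_j(y).$$

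Let $M$ have at most $m$ values, where $\ln(2m)\le cr$. For $y\in Y_j$, apply (7) with the $j$th term as $f$. For all other $y$, use the nonnegativity of the gap. Lemmas A.6 and A.7, followed by (10) and (9), give

$$\gamma^h\int\operatorname{gap}_M(F(\cdot,y))\,\mathrm dy\ge\delta n^{-1/k_0}-\frac{2r^{1/k_1'}}{\gamma n}\ge\frac\delta2\,n^{-1/k_0}.$$

The task has length $h+1$. By Lemma A.4, $\ln(2\operatorname{size}(\epsilon))>cr$ whenever $\epsilon<\frac14(1-\gamma)\gamma\delta n^{-1/k_0}$. Choose the largest such power $n$ of $n_0$, and then the largest $r$ satisfying (9). This gives

$$\ln\operatorname{size}(\epsilon)=\Omega\big(\epsilon^{-(k_0-1)k_1'}\big).$$

The exponent tends to $k^*$ as $k_0$ and $k_1$ tend to $k^*$.

*Case 2: $k^*=2$.* Letting $k\downarrow2$ in (1) gives $\Lambda_2\le1/\gamma$. By Theorem A.1, there are a positive density $q$ and a constant $L$ with $\|z/q\|_{L_2(q)}\le L$ for all $z\in\mathcal Z$. Expectations below are under $q$.

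Take a sequence $z_j$ with pairwise $L_1$ distances at least $4\delta>0$. Put $f_j=z_j/q$ and $\tau=\delta^2/(6L)$. Pass to a subsequence along which $f_j$ converges weakly in $L_2(q)$ and

$$a_B=\lim_j\mathrm E\big[f_j^2\mathbf 1\{f_j\le B\}\big]$$

exists for each integer $B$. The $a_B$ are increasing and bounded. Fix $B$ with $a_{B'}-a_B<\tau^2$ for all $B'$. Pass to a further subsequence along which $\min(f_j,B)$ converges weakly. Define $z_j^\pm$ and $\phi_j$ by (8), and put $D_j=\Delta_j/q$.

Given $n$, choose an integer $B'\ge\max\{B,L^2\sqrt n/\tau\}$. After discarding finitely many terms,

$$\mathrm E\big[f_j^2\mathbf 1\{B<f_j\le B'\}\big]\le\tau^2,\qquad\mathrm E\big[f_j\mathbf 1\{f_j>B'\}\big]\le\tau/\sqrt n.$$

Since $D_j\to0$ weakly, we may thin the pairs so that $|\mathrm E D_iD_j|\le L^2/n$ for $i\ne j$. Select $n$ pairs by Lemma A.5, and write $D$ and $\phi$ for the resulting vectors of functions. The preceding bounds imply

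$$\mathrm E\|D-\phi\|_2\le2\tau\sqrt n,\qquad\mathrm E|w\cdot D|\le2L\|w\|_2\quad\text{for all }w.\tag{11}$$

For the first bound, we estimate the part between $B$ and $B'$ by its second moment, and the part above $B'$ by its $\ell_1$ norm.

Let nature draw $i\le n$ and two signs $\zeta_1,\zeta_2$ uniformly. It emits from $z_i^{\zeta_1}$ and then $z_i^{\zeta_2}$, and sets $\zeta=\sigma_i\zeta_1\zeta_2$. Then $F(x,y)=\frac1n\sum_i\sigma_i\Delta_i(x)\Delta_i(y)$. By (5) and Minkowski's inequality, some fixed choice of $\sigma$ gives

$$\|F\|_1\ge\frac1{\sqrt3\,n}\Big(\sum_i\|\Delta_i\|_1^4\Big)^{1/2}\ge\frac{2\delta^2}{\sqrt n}.$$

On the other hand, $\|\mathrm E(\phi|M)\|_2^2\le B\|\mathrm E(\phi|M)\|_1$. So (11) and Lemma A.5 give

$$\int\|F(\cdot,y)\|_M\,\mathrm dy\le\frac{2L}n\,\mathrm E\|\mathrm E(D|M)\|_2\le\frac{2L}n\Big(2\tau\sqrt n+B\big(2n\ln(2m)\big)^{1/4}\Big).$$

If $\ln(2m)\le\frac12(\tau/B)^4n$, this is at most $\delta^2/\sqrt n$. The integrated gap is then at least $\delta^2/\sqrt n$. Lemma A.4, with $n$ a small constant multiple of $\epsilon^{-2}$, gives $\ln\operatorname{size}(\epsilon)=\Omega(\epsilon^{-2})$. □

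### Gaussian sensors

*Proof (Theorem 6.1).* Let $\mathcal Z_\infty$ consist of the translates of standard Gaussian measure on $\mathbb R^{\mathbb N}$ by finitely supported vectors $x$ with $\|x\|_2^2\le\beta$. Their likelihood ratios are $e^{x\cdot o-\|x\|_2^2/2}$. Apply (2), and apply (3) to the means $\sqrt\beta\,e_j$ along the coordinate axes. This gives $\Lambda_k=e^{\beta/(2(k-1))}$. So $\mathcal Z_\infty$ has the stated exponent $k^*$, and its gains bound those of every $\mathcal Z_d$.

*Upper bounds.* Theorem 5.1 gives $\ln\operatorname{size}(\epsilon)\le\epsilon^{-k^*-o(1)}$, uniformly in $d$.

For a second bound, quantize each coordinate into intervals of length $\eta/d$ covering $|o_j|\le\sqrt\beta+\sqrt{2\ln(2d/\eta)}$, with one overflow cell. Redrawing each coordinate uniformly from its interval, and arbitrarily on overflow, changes every observation law by $O(\eta)$ in total variation. Take $\eta$ to be a small multiple of $(1-\gamma)\epsilon$, and run a near-optimal policy on the redrawn observations. Fix the auxiliary randomness and truncate at depth $O(\ln(1/\epsilon))$. The resulting policy tree shows that

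$$\ln\operatorname{size}(\epsilon)=O\big(d\ln(d/\epsilon)\ln(1/\epsilon)\big).$$

*The uniform lower bound.* Apply the proof of Theorem 5.3 to $\mathcal Z_\infty$, using the means $\sqrt\beta\,e_j$ as the separated sequence. In Case 1, the prefix involves $2r$ coordinates, and the code involves a fixed number $d_0$. In Case 2, each observation involves $2n$ coordinates. All other coordinates are independent noise. Deleting them preserves $V^*$ and cannot help a GPG.

Both cases allow smaller values of $r$ or $n$, so we may cap these at $d/2$. For each $k<k^*$, this gives $\ln(2\operatorname{size}(\epsilon))=\Omega(\min\{d,\epsilon^{-k}\})$, uniformly over all $d$ above a constant. The remaining dimensions are covered by the next bound.

*Fixed dimension.* It suffices to treat $d=1$. Let $q$ be the standard Gaussian density and let $\ell$ be large. Nature draws a uniform query $(t,\theta)$, where $1\le t\le\ell$ and $\theta$ is a multiple of $2^{-\ell}$ in $[1,2]$. It sets $\zeta=1$ with probability $1/(1+\theta)$. The prefix consists of $\ell$ observations with mean zero, except that the $t$th has mean $\sqrt\beta$ when $\zeta=1$. Given the query, its signed density is

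$$f_{t,\theta}=\frac{X_t-\theta}{1+\theta}\,q^{\otimes\ell},\qquad X_t=e^{\sqrt\beta\,o_t-\beta/2}.$$

Take expectations under $q^{\otimes\ell}$, and put $\hat X_t=\mathrm E(X_t|M)$. Then

$$\operatorname{gap}_M(f_{t,\theta})\ge\tfrac23\,\mathrm E\big[|X_t-\theta|\,\mathbf 1\{\theta\text{ lies strictly between }X_t\text{ and }\hat X_t\}\big].$$

The $X_t$ are independent with a bounded density. The event $X\in[5/4,7/4]^\ell$ has probability $c_1^\ell$ for some $c_1>0$. If $M$ has at most $2^{\ell^2/2}$ values, the event $\|X-\hat X\|_\infty\le2^{1-\ell}$ has probability at most $2^{\ell^2/2}(c_22^{-\ell})^\ell\le c_1^\ell/2$.

When the first event holds and the second fails, some query has $\theta$ strictly between $X_t$ and $\hat X_t$, with $|X_t-\theta|\ge2^{-\ell}$. The average gap over the queries is therefore at least $e^{-c_3\ell}$.

Let the suffix transmit the query with maximal error probability $\xi=e^{-c_3\ell}/8$. A binary code of linear distance, signaled by the means $\pm\sqrt\beta$, does this in $O(\ell)$ steps. Applying (7) on its decoding sets gives an integrated gap of at least $(1-\xi)e^{-c_3\ell}-2\xi\ge e^{-c_3\ell}/2$. Lemma A.4 now gives $\operatorname{size}(e^{-c_4\ell})>2^{\ell^2/2}$ for a constant $c_4$. Hence $\ln\operatorname{size}(\epsilon)=\Omega(\ln^2(1/\epsilon))$. □
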